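\documentclass[a4paper]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{List-Decodable Regression at Capacity via Multiscale Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
For every inlier fraction $\alpha$ and every $t>0$, we construct an isotropic covariate distribution for which list-decodable linear regression is solved from $(1+t)d/\alpha$ samples, with list size $\alpha^{-1-1/t}$, error $O_{\alpha,t}(\sigma)$ and near input-sparsity time. The outliers are fully adaptive and no batches are assumed. The construction gives linear codes over the reals that are efficiently list-decodable up to the generalized Singleton bound with dimension-free noise amplification. It places random powers of a small number on the edges of an expander, and its analysis is an auction.
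\end{abstract}

\section{Introduction}

In \emph{list-decodable linear regression} (LDR) we receive $n$ examples. At least $\alpha n$ of them are i.i.d.\ inliers from the model
\begin{equation}\label{eq:model}
y=\ip{\beta^\star}{x}+\xi,\qquad x\sim\mathcal D_x,\quad \E[x]=0,\quad \E[xx^\top]=I_d,\quad \E[\xi^2]\le\sigma^2 .
\end{equation}
The others are chosen by an adversary who has seen the inliers. The goal is a short list containing a vector close to $\beta^\star$. At least $d$ inliers are needed, so $n\ge d/\alpha$. By analogy with coding theory, we call this limit \emph{capacity}. The polynomial-time algorithms of \cite{KKK,RY} use $d^{\mathrm{poly}(1/\alpha)}$ samples.

Pourali, Hashemian and Ardeshir-Larijani \cite{PHA} proposed that expanders could close this gap, giving $\tilde O(d/\alpha)$ samples, list size $O(1/\alpha)$ and near input-sparsity time. Their expander is applied to data that have already been corrupted, and their theorem cannot hold as stated (see Section~\ref{sec:prev}). We show that all three targets can be met if the expander is built into the covariates. In fact, the sample size can be brought arbitrarily close to capacity.

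\begin{theorem}\label{thm:iid}
For all $\alpha\in(0,1)$ and $t>0$ there is $C=C(\alpha,t)$ such that, for every $d\ge C$, there are a distribution $\mathcal D_x$ as in \eqref{eq:model} and a deterministic algorithm with the following guarantee. Given $\sigma>0$ and $n=\lceil(1+t)d/\alpha\rceil$ examples, it outputs a list $\cL$ such that, with probability at least $1-e^{-d/C}$,
\[
|\cL|\le\alpha^{-1-1/t}\qquad\text{and}\qquad\min_{\hat\beta\in\cL}\|\hat\beta-\beta^\star\|\le C\sigma .
\]
It runs in time $C\,nd\log d\,\log(2+y_{\max}/\sigma)$, where $y_{\max}$ is the largest absolute label.
\end{theorem}

Taking $t=\log_2(1/\alpha)$ gives list size $2/\alpha$. Theorem~\ref{thm:iid} follows from a worst-case statement about a fixed design $X\in\R^{M\times d}$ with rows $x_i$. A \emph{sample} is a collection of pairs $(i,y)\in[M]\times\R$, and a row may occur with several labels. A vector $\beta$ is \emph{$(m,\sigma)$-consistent} if, for at least $m$ different rows $i$, the sample contains a pair $(i,y)$ with $|y-\ip{x_i}{\beta}|\le\sigma$.

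\begin{theorem}\label{thm:design}
For every $\eps\in(0,1)$ and integer $K\ge3$ there is $C=C(\eps,K)$ such that the following holds. Let $d\ge C$, $(1+2\eps)d\le M\le Kd$ and $d_+=(1+\eps)d$. A randomized polynomial-time construction gives, with probability at least $1-e^{-d/C}$, a design $X\in\R^{M\times d}$ with $X^\top X=MI_d$ and a deterministic decoder with the guarantee below.

Given any $\sigma>0$, integers $(1+2\eps)d\le m\le n\le Kd$ and any sample of $n$ pairs, the decoder returns a list $\cL$ such that every $(m,\sigma)$-consistent vector is within $C\sigma$ of $\cL$. Moreover,
\begin{equation}\label{eq:sizes}
|\cL|\le\Big(\frac nm\Big)^{m/(m-d_+)},\qquad\text{and}\qquad|\cL|\le\frac{n-d_+}{m-d_+}\ \text{ if no row occurs twice.}
\end{equation}
The running time is $C d^2\log d\,\log(2+y_{\max}/\sigma)$.
\end{theorem}

Suppose that each row has one label, and write $\varrho=d/M$ for the rate. The second bound says that a list of size $L$ handles any fraction of gross errors below $\frac{L}{L+1}(1-\varrho)$. This is the generalized Singleton bound, and no design does better (Proposition~\ref{prop:lower}). For example, $2d/\alpha$ rows give list size $2/\alpha$ when only an $\alpha$ fraction of the labels are genuine.

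The results have two limitations. First, $\mathcal D_x$ is constructed, and it is not sub-Gaussian with a dimension-free constant. For Gaussian covariates, statistical query (SQ) algorithms cannot achieve Theorem~\ref{thm:iid} when $\alpha$ is small \cite{DKPPS}. Second, the constant $C$ in the error and running time is very large, and part of it comes from a compactness argument. The sample size and list size have no hidden constants.

The main obstacle is that the adversary decides where the genuine labels lie. If each row measured one fixed group of unknowns, the adversary could spend all genuine labels on a few groups. Our rows mix several unknowns at very different scales. At any moment the uncertainty in a typical row is dominated by one term, and the row improves our knowledge of that unknown. Once this unknown is accurate enough, another term dominates. Rows therefore move to where they are needed, and barely more than one genuine row per unknown suffices.

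Sections~\ref{sec:not} and~\ref{sec:prev} give notation and earlier work. Section~\ref{sec:design} builds the design and Section~\ref{sec:alg} describes the decoder. Section~\ref{sec:theory} proves both theorems and the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Notation and Assumptions}\label{sec:not}

We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\Pi_V$ the orthogonal projection onto $V$. Logarithms are natural, $H$ is Shannon entropy, and $\sgn(0)=1$. A \emph{Gaussian matrix} has independent $N(0,1)$ entries. If it is $M\times d$ with $d\le M$, its norm is at most $3\sqrt M$ with probability at least $1-e^{-M/2}$.

The parameters $\eps$ and $K$ are fixed and $d$ is large. ``Constant'', $O(\cdot)$ and $\Omega(\cdot)$ allow dependence on $\eps$ and $K$ only. Time counts operations on real numbers, and objects of constant size are part of the algorithm's description. The adversary knows the whole construction.

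The following property expresses the list-size bounds in a form that tolerates noise.

\begin{definition}\label{def:gen}
A design is \emph{$(d',L,C)$-generic} if the following holds for all $m,\sigma>0$ and every sample, of any size $n$. Whenever $s\in[L]$ vectors are $(m,\sigma)$-consistent and have pairwise distances greater than $C\sigma$,
\begin{align}
m\log(ms/n)&\le d'\log s,\label{eq:gen1}\\
ms-n&\le d'(s-1)\quad\text{if no row occurs twice.}\label{eq:gen2}
\end{align}
\end{definition}

\section{Previous Works}\label{sec:prev}

Karmalkar, Klivans and Kothari \cite{KKK} and Raghavendra and Yau \cite{RY} gave the first polynomial-time algorithms for LDR. They use sum-of-squares relaxations and apply to certifiably anti-concentrated covariates. For Gaussian covariates, Diakonikolas et al.\ \cite{DKPPS} gave an inefficient algorithm with $O(d/\alpha^3)$ samples and an SQ lower bound of $d^{\Omega(1/\sqrt\alpha)}$. Faster algorithms exist when examples arrive in batches that are entirely genuine or entirely corrupt \cite{DJKS,DKKLP}. Our outer loop, which alternates refinement with pruning, follows \cite{DKKLP}.

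The proposal in \cite{PHA} is to manufacture batches by hashing. Its main theorem asserts, for all sub-Gaussian covariates, an error that tends to zero as $n$ grows. This contradicts \cite[Theorem 1.4]{DKPPS}: for Gaussian covariates in high dimension, lists of size $\mathrm{poly}(1/\alpha)$ have error at least of order $\sigma/(\alpha\sqrt{\log(1/\alpha)})$, whatever $n$ is. We take the question from \cite{PHA} and use none of its results.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c|c}
&Setting&Samples&List size&Time\\\hline
\cite{KKK}&Gaussian&$(d/\alpha)^{O(1/\alpha^4)}$&$O(1/\alpha)$&$(d/\alpha)^{O(1/\alpha^8)}$\\
\cite{DKPPS}&Gaussian&$O(d/\alpha^3)$&$O(1/\alpha)$&inefficient\\
\cite{DJKS}&batches of size $\tilde\Omega(1/\alpha)$&$\mathrm{poly}(d/\alpha)$&$O(1/\alpha^2)$&polynomial\\
Theorem~\ref{thm:iid}&constructed $\mathcal D_x$&$(1+t)d/\alpha$&$\alpha^{-1-1/t}$&$\tilde O_{\alpha,t}(nd)$\\
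Theorem~\ref{thm:design}&fixed design, corrupt labels&$2d/\alpha$&$2/\alpha$&$\tilde O_\alpha(nd)$
\end{tabular}
\medskip
\caption{Guarantees for LDR. In this table, hidden constants are absolute unless subscripted.}
\end{table}

Correcting errors with a real design of one's choice was studied by Cand\`es and Tao \cite{CT}, and with dense noise by Cand\`es and Randall \cite{CR}. Guruswami, Lee and Wigderson \cite{GLW} used expander codes over $\R$. These decoders return one answer and require a minority of errors. In the dual problem of compressed sensing, Donoho, Javanmard and Montanari \cite{DJM} showed that a designed matrix can remove a computational gap, for a fixed signal of known empirical distribution.

Over finite fields, efficient list decoding at capacity is known for folded Reed--Solomon codes \cite{GR} and, recently, for Reed--Solomon codes over prime fields \cite{BCPZZ,Jer}. These interpolation algorithms rely on exact agreement. The expander codes that Srivastava and Tulsiani \cite{ST} decode at capacity bundle many field elements into one symbol, whereas a regression adversary corrupts each scalar label separately. We know of no earlier polynomial-time list decoder, for any real design, that approaches capacity with dimension-free noise amplification.

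Several of our tools have earlier sources. The expressions in \eqref{eq:sizes} are known in the exact, finite-field setting. The second is the generalized Singleton bound \cite{ShT}, for which we use the partition argument of Chen and Zhang \cite{CZ}. For the first we follow the Brascamp--Lieb method of Brakensiek, Chen, Dhar and Zhang \cite{BCDZ}. Our stitching step is a noise-tolerant version of Tanner-code list decoding \cite{ST}, carried out by eigenspace enumeration \cite{Kol} and a threshold-rank bound in the manner of \cite{BRS}. The price process is modelled on the auction algorithm of Bertsekas \cite{Ber}, and the ties in it are those of tropical linear algebra \cite{AGG}. The new ingredients are the multiscale design, its local decoder, and the noise-tolerant list-size bounds.

\section{Multiscale Expanders}\label{sec:design}

Before a final normalization, the design is
\begin{equation}\label{eq:X}
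X=AE+\nu G .
\end{equation}
The encoder $E\in\R^{N\times d}$ writes $\beta$ into $N$ \emph{buckets}, where $(1+\eps/2)d\le N\le(1+\eps)d$. The sparse matrix $A\in\R^{M\times N}$ mixes buckets at different scales. The matrix $G$ is Gaussian and $\nu$ is a small constant. The last term serves only to make the lists short.

\paragraph{The weighted graph.}
Each row $i$ has $T$ \emph{slots}. Slot $a$ points to a bucket $j_a(i)$ and has a weight $w_{ia}$. Each map $j_a:[M]\to[N]$ is a uniformly random permutation of $[M]$ followed by reduction modulo $N$. The weights are uniform in $\{0,\dots,W-1\}$, and all choices are independent. At most $D=TK$ slots point to any bucket. For a small $\eta\in(0,1)$, put
\[
(Az)_i=\sum_{a=1}^T\eta^{w_{ia}}z_{j_a(i)} .
\]
Given \emph{prices} $p\in\{0,\dots,W\}^N$, call row $i$ \emph{tied} if the minimum of $w_{ia}+p_{j_a(i)}$ is attained by more than one slot. Otherwise the row \emph{bids on} the bucket of its minimizing slot.

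\begin{lemma}\label{lem:graph}
For every $\delta\in(0,1)$ there are $T,W$, depending only on $\eps,K,\delta$, such that with probability at least $1-2e^{-d}$:
\begin{enumerate}
\item[(i)] every set of at least $\eps d/4$ rows touches at least $(1-\delta)N$ buckets;
\item[(ii)] for every price vector, at most $N+\eps d/4$ rows are tied.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a set $I$ of at least $\eps d/4$ rows and a set $J$ of at least $\delta N$ buckets. Each $j_a^{-1}(J)$ is a uniformly random set of a fixed size, which is at least $|J|\lfloor M/N\rfloor\ge\delta M/2$. It misses $I$ with probability at most $(1-\delta/2)^{|I|}$. So (i) fails with probability at most $4^{Kd}e^{-T\delta\eps d/8}$, which is at most $e^{-d}$ for large $T$.

Now fix the maps and a price vector. Rows are tied independently, each with probability at most $T^2/W$. For $W\ge T^2$, part (ii) fails with probability at most
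\[
(W+1)^N2^M(T^2/W)^{N+\eps d/4}\le2^{Kd}(2T^2)^{2d}(T^2/W)^{\eps d/4}.
\]
This is at most $e^{-d}$ for large $W$.\qed
\end{proof}

\paragraph{The encoder.}
We use two published facts.
\begin{itemize}
\item \cite{Kas,GG} There is $\chi=\chi(\eps)\in(0,1]$ such that, with probability $1-e^{-\Omega(N)}$, a uniformly random subspace $\mathcal K\subset\R^N$ of codimension $\lceil\eps N/8\rceil$ satisfies $\|z\|_1\ge\chi\sqrt N\|z\|$ for all $z\in\mathcal K$.
\item \cite{Alon} For every even $\Delta\ge4$ and all large $h$, one can construct in polynomial time a $\Delta$-regular bipartite graph with $h$ vertices on each side and biadjacency matrix $\Delta P$, where the second singular value of $P$ is at most $3/\sqrt\Delta$. (Take the double cover of Alon's graph.)
\end{itemize}
Choose $N=h\Delta$ in the range above, and identify the buckets with the edges of this second graph. Order the edges at each vertex $u$, and let $z_u\in\R^\Delta$ be the restriction of $z\in\R^N$ to them.

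Let $G_0$ be a $\Delta\times k$ matrix of rank $k=(1-3\mu)\Delta$, where $\mu\le\eps/48$. Requiring $z_u\in\operatorname{range}(G_0)$ at all $2h$ vertices imposes at most $6\mu N$ linear conditions. The solutions that lie in $\mathcal K$ form a space of dimension at least $(1-\eps/4)N-1\ge d$. Choose the columns of $E$ in this space, with $E^\top E=NI_d$. Then
\begin{equation}\label{eq:kashin}
\|Eb\|_1\ge\chi N\|b\|\qquad\text{for all }b\in\R^d .
\end{equation}

\paragraph{The constants.}
They are chosen in the following order. All local list sizes are fixed before $\eta$.
\begin{enumerate}
\item Take $\mu\le\min(\eps/48,\chi^2/768)$ with $1/\mu$ an integer. Put $\delta=\mu^2/2$, $\gamma=\chi/48$ and $\omega=(1-\chi^2/16)^{1/2}$.
\item Take $T,W$ from Lemma~\ref{lem:graph}. Put $q=\lceil8K/\eps\rceil$, $B=(8(D+9)K/\eps)^{1/2}$ and $R=\lceil8DW/\eps\rceil$.
\item Obtain $L_1$ from $1$ by $R$ applications of $u\mapsto u+Dqu^{T-1}$. Put $L_2=(2L_1)^{1/\mu}$, $\tau_0=\mu/4$ and $\lambda=\tau_0^2/(8L_2^2)$.
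\item Take $\Delta\ge9/\lambda^2$ divisible by $2/\mu$, and a matrix $G_0$ as above with $\|G_0\|\le3\sqrt\Delta$ that is $((1+\mu)k,L_2+1,C_0)$-generic for some $C_0$. By Proposition~\ref{prop:gen} below, a Gaussian matrix has these properties with positive probability when $\Delta$ is large.
\item Put $\zeta=\gamma/(1+6\sqrt\Delta\,C_0)$, $\eta=\zeta/(BT^R)$ and $\nu=\eta^{2W}/2$.
\end{enumerate}
The row sums of $A$ are at most $T$ and its column sums are at most $D$, so $\|A\|\le D$. Put $\kappa=D+3$, $\theta=\eps/4$ and $L_0=\lfloor K^{3/\eps}\rfloor+1$. With probability $1-e^{-\Omega(d)}$, the conclusions of Lemma~\ref{lem:graph} and \eqref{eq:kashin} hold, and
\begin{equation}\label{eq:good}
\|G\|\le3\sqrt M,\qquad\|X\|\le\kappa\sqrt M,\qquad X\text{ is }((1+\theta)d,L_0,C_1)\text{-generic}.
\end{equation}
Here $C_1$ is the constant of Proposition~\ref{prop:gen}, applied conditionally on $AE$. We analyze the decoder on this event.

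\section{Algorithm}\label{sec:alg}

The decoder covers all consistent vectors by a few balls and repeatedly shrinks them. The procedure $\textsc{Refine}(\beta_0,\rho)$ treats the ball with center $\beta_0$ and radius $\rho$. It replaces each pair $(i,y)$ by $(i,(y-\ip{x_i}{\beta_0})/\rho)$ and runs four modules on this rescaled sample.

\emph{Bucket lists.} Ignore rows that occur in more than $q$ pairs. Start from $\Lambda_j^0=\{0\}$. For $0\le r<R$, form $\Lambda_j^{r+1}$ by adding to $\Lambda_j^r$ all the numbers
\begin{equation}\label{eq:update}
\eta^{-w_{ia}}\Big(y-\sum_{a'\ne a}\eta^{w_{ia'}}e_{a'}\Big),
\end{equation}
where $(i,y)$ is a pair, $j_a(i)=j$, and $e_{a'}\in\Lambda^r_{j_{a'}(i)}$. The final lists $\Lambda_j=\Lambda_j^R$ have at most $L_1$ elements.

\emph{Vertex lists.} Fix a finite $\zeta$-net of $\{c\in\operatorname{range}(G_0):\|c\|^2\le2\Delta/\mu\}$. At a vertex $u$, write $c(j)$ for the coordinate of $c$ on edge $j$. Keep the net points with $\dist(c(j),\Lambda_j)\le2\zeta$ on at least $(1-\mu)\Delta$ edges at $u$. Let $\Gamma_u$ be a maximal subset of them with pairwise distances greater than $6\sqrt\Delta\,C_0\zeta$.

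\emph{Stitching.} Form a matrix $F$ whose rows are the pairs $(u,c)$ with $u$ on the left and $c\in\Gamma_u$. Its columns are the corresponding pairs on the right, and
\[
F_{(u,c),(v,c')}=\frac1\Delta\,\#\{\text{edges }j\text{ from }u\text{ to }v:\ |c(j)-c'(j)|\le2\gamma\}.
\]
Compute a subspace $V$ of constant dimension with $\|F\Pi_{V^\perp}\|\le\tau_0$ (Lemma~\ref{lem:rank}). Take a constant-size $(\tau_0\sqrt h/L_2)$-net of the ball of radius $\sqrt h$ in $V$. For each net point $f'$, define $\hat z\in\R^N$ as follows. At each left vertex $u$, let $\hat z_u\in\Gamma_u$ maximize $(Ff')_{(u,\cdot)}$, and put $\hat z_u=0$ if $\Gamma_u$ is empty.

\emph{Update.} Return $\beta_0$ and, for each $\hat z$, the vector $\beta_0+\frac{\rho\chi}{4N}E^\top\sgn(\hat z)$.

Put $C_2=1+\kappa\sqrt{K/\theta}$, and choose an integer $Q$ with $(1+C_1C_2)\omega^Q\le1/2$.

\begin{algorithm}[h]
\caption{Multiscale Expander List Decoding}\label{alg}
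\begin{algorithmic}[1]
\Require A sample, an agreement count $m$, a noise level $\sigma$.
\State $\cL\gets\{0\}$, \quad $\rho\gets C_1(y_{\max}+\sigma)$
\While{$\nu\omega^Q\rho\ge\sigma$}
\For{$r=0,\dots,Q-1$}
\State $\cL\gets\bigcup_{\beta_0\in\cL}\textsc{Refine}(\beta_0,\omega^r\rho)$
\EndFor
\State Delete from $\cL$ the vectors that are not $(m-\theta d,\,C_2\omega^Q\rho)$-consistent
\State Replace $\cL$ by a maximal subset with pairwise distances greater than $C_1C_2\omega^Q\rho$
\State $\rho\gets\rho/2$
\EndWhile
\State \Return $\cL$
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity.}
Each pass costs $O(d^2\log d)$, which is $\tilde O(\mathrm{nnz}(X))$ because $X$ is dense. Density is unavoidable. If column $j$ of a design has $m$ zeros, then every multiple of the $j$th coordinate vector is consistent with the all-zero labels.

\section{Theoretical Analysis}\label{sec:theory}

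The analysis has four layers. A small Gaussian perturbation makes any design generic. The auction shows that almost every bucket list contains an accurate value. Stitching turns these lists into a contraction of the current ball. Pruning then keeps the list short from one scale to the next.

We begin with genericity. An $r$-dimensional configuration in $\R^d$ has $rd$ degrees of freedom. The first lemma says that it cannot approximately satisfy many more than $rd$ conditions imposed by the rows. In this lemma and in Proposition~\ref{prop:gen}, $K,\kappa,\nu,\theta$ are arbitrary positive constants, $M\le Kd$, and $X=X_0+\nu G$ for an arbitrary fixed $X_0\in\R^{M\times d}$.

\begin{lemma}\label{lem:ball}
Let $r\ge1$ and let $\mathcal F$ be a finite family of subspaces of $\R^r$. There is $\tau>0$, independent of $d,M,X_0$, such that the following holds with probability at least $1-e^{-d}$. If $\|X\|\le\kappa\sqrt M$, then for every isometry $\Psi:\R^r\to\R^d$ and all $V_1,\dots,V_M\in\mathcal F$,
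\[
\sum_i\|\Pi_{V_i}\Psi^\top x_i\|^2\le\tau^2M\quad\Longrightarrow\quad\sum_i\dim V_i\le(1+\theta)rd .
\]
\end{lemma}

\begin{proof}
For $\tau\le1$, the isometries have a $\tau$-net in Frobenius norm of size at most $(3\sqrt r/\tau)^{rd}$. Suppose the implication fails, so that $s=\sum_i\dim V_i>(1+\theta)rd$. For the net point $\Psi'$ nearest to $\Psi$, the vector $(\Pi_{V_i}\Psi'^\top x_i)_i$ has norm at most $(1+\kappa)\tau\sqrt M\le(1+\kappa)\tau\sqrt{Ks}$.

For fixed $\Psi'$ and $(V_i)$, this vector is an $s$-dimensional Gaussian with covariance $\nu^2I$. A ball of radius $u\sqrt s$ has volume at most $(2\pi eu^2)^{s/2}$. The event therefore has probability at most $(C'\tau)^s$, where $C'=(1+\kappa)\sqrt{eK}/\nu$. When $C'\tau\le1$, the total failure probability is at most
\[
|\mathcal F|^{Kd}(3\sqrt r/\tau)^{rd}(C'\tau)^{(1+\theta)rd}.
\]
This is at most $e^{-d}$ for small $\tau$.\qed
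\end{proof}

To pass from dimensions to list sizes we use the discrete Brascamp--Lieb inequality \cite{CDKSY,BCDZ}. We need it over $\R$, so we include the standard proof.

\begin{lemma}\label{lem:BL}
Let $V_1,\dots,V_M$ be subspaces of a finite-dimensional real space $V$, with quotient maps $\pi_i$. Suppose that $\sum_i\dim(U\cap V_i)\le d'\dim U$ for all subspaces $U\subseteq V$. Then $\sum_iH(Z\mid\pi_iZ)\le d'H(Z)$ for every finitely supported random vector $Z\in V$.
\end{lemma}

\begin{proof}
The case $M\le d'$ is trivial. Otherwise, take $t_i=1/(M-d')$ in the following statement: for any linear maps $\pi_i$ on $V$ and any $t_i\ge0$, if $\dim U\le\sum_it_i\dim\pi_iU$ for all $U$, then $H(Z)\le\sum_it_iH(\pi_iZ)$.

We prove this by induction on $\dim V$, the case $V=0$ being trivial. The admissible vectors $(t_i)$ form a polyhedron in the nonnegative orthant, and $\sum_it_iH(\pi_iZ)$ is minimized at a vertex. Consider such a vertex.

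Suppose the constraint for some $0\ne U\ne V$ is tight. The hypothesis holds for the restrictions to $U$. After subtracting the equality, it also holds for the induced maps $V/U\to\pi_iV/\pi_iU$. Let $\bar Z=Z\bmod U$ and $\bar Z_i=\pi_iZ\bmod\pi_iU$. Since $\bar Z$ determines $\bar Z_i$, induction gives
\[
H(Z)=H(\bar Z)+H(Z\mid\bar Z)\le\sum_it_i\big(H(\bar Z_i)+H(\pi_iZ\mid\bar Z)\big)\le\sum_it_iH(\pi_iZ).
\]
If there is no such $U$, at least $M-1$ sign constraints are tight, so only one $t_i$ is nonzero. The hypothesis then forces $\pi_i$ to be injective and $t_i\ge1$.\qed
\end{proof}

A list of real vectors may contain clusters and near-dependencies at many scales. We handle them by rounding the largest scale to one of finitely many exact configurations and inducting on the rest.

\begin{proposition}\label{prop:gen}
For every $L$ there is $C$, independent of $d,M,X_0$, such that for $d\ge L$ the following holds with probability at least $1-Ce^{-d}$. If $\|X\|\le\kappa\sqrt M$, then $X$ is $((1+\theta)d,L,C)$-generic.
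\end{proposition}

\begin{proof}
Put $d'=(1+\theta)d$. We find $C$ and an event on which the following claim holds. Let $b_1,\dots,b_s$, with $s\le L$, have pairwise distances greater than $C\sigma$. Let $\cP_1,\dots,\cP_M$ be partitions of $[s]$ such that $|\ip{x_i}{b_a-b_{a'}}|\le2\sigma$ whenever $a,a'$ share a part of $\cP_i$. Let each $J_i$ be empty or a part of $\cP_i$. Then
\begin{equation}\label{eq:claim}
\sum_i\sum_{J\in\cP_i}|J|\log|J|\le d's\log s,\qquad\sum_i(|J_i|-1)_+\le d'(s-1).
\end{equation}

\emph{The claim implies genericity.} Let each consistent vector choose at least $m$ pairs with which it agrees, on distinct rows. For each of the $n$ pairs, consider the set of vectors that chose it. These sets have total size at least $ms$. Those belonging to one row are disjoint, and we complete them to a partition with singletons. Now \eqref{eq:gen2} follows from the second inequality in \eqref{eq:claim}. Inequality \eqref{eq:gen1} is trivial if $ms\le n$. Otherwise it follows from the first inequality, whose left side is at least $ms\log(ms/n)$ by convexity.

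\emph{The event.} For $2\le s\le L$, consider the compact set of tuples $c=(c_1,\dots,c_s)$ in $\R^L$ with $c_1=0$ and $\max_a\|c_a\|=1$. Entries may coincide. For a partition $\cP$ of $[s]$, write $a\sim a'$ if $a,a'$ share a part, and put
\[
V(c,\cP)=\operatorname{span}\{c_a-c_{a'}:a\sim a'\}.
\]
As $U$ ranges over the nonzero subspaces of $\R^L$, the tuple $\big(\dim U,(\dim(U\cap V(c,\cP)))_{\cP}\big)$ takes finitely many values. Choose one representative $U$ for each value. Apply Lemma~\ref{lem:ball} to each representative, with the family $\{U\cap V(c,\cP)\}_{\cP}$, and let $\tau(c)$ be the least constant obtained. Choose $g(c)\ge1$ such that
\begin{equation}\label{eq:span}
\|\Pi_{V(c,\cP)}u\|^2\le g(c)^2\sum_{a\sim a'}\ip{u}{c_a-c_{a'}}^2\qquad\text{for all }u\text{ and }\cP.
\end{equation}
Put $\rho(c)=\tau(c)/(g(c)L(1+2\kappa))$. Finitely many neighborhoods $\{c':\max_a\|c'_a-c_a\|<\rho(c)\}$ cover the compact sets, and this cover does not depend on $d$. Our event is that the conclusion of Lemma~\ref{lem:ball} holds for all representatives at all centers. Take $C$ to be at least the number of these events and at least $2/\rho(c)$ for every center.

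\emph{Rounding.} We prove \eqref{eq:claim} by induction on $s$. It is trivial for $s=1$. For $s\ge2$, translate and rescale (also rescaling $\sigma$) so that $b_1=0$ and $\max_a\|b_a\|=1$. Then $C\sigma<1$. There are a center $c$ and an isometry $\Psi:\R^L\to\R^d$ with $\|b_a-\Psi c_a\|\le\rho(c)$ for all $a$, and we have $2\sigma\le\rho(c)$.

Fix $a,a'$. Over the rows in whose partition they share a part, the numbers $\ip{x_i}{\Psi(c_a-c_{a'})}$ have Euclidean norm at most $(1+2\kappa)\rho(c)\sqrt M$. With $V_i=V(c,\cP_i)$, inequality \eqref{eq:span} therefore gives $\sum_i\|\Pi_{V_i}\Psi^\top x_i\|^2\le\tau(c)^2M$. Apply Lemma~\ref{lem:ball} to the restriction of $\Psi$ to each representative. We obtain
\begin{equation}\label{eq:dims}
\sum_i\dim(U\cap V_i)\le d'\dim U
\end{equation}
for every representative, and hence for every subspace $U\subseteq\R^L$.

\emph{The first inequality.} Let $\mathbf a$ be uniform on $[s]$, let $Z=c_{\mathbf a}$, and let $Y_i$ be the part of $\cP_i$ containing $\mathbf a$. We must show that $\sum_iH(\mathbf a\mid Y_i)\le d'H(\mathbf a)$. Since $Y_i$ determines $Z\bmod V_i$,
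\[
H(\mathbf a\mid Y_i)\le H(Z\mid Z\bmod V_i)+H(\mathbf a\mid Z,Y_i).
\]
By \eqref{eq:dims} and Lemma~\ref{lem:BL}, the first terms sum to at most $d'H(Z)$. The fibers of $a\mapsto c_a$ are proper subsets of $[s]$. By induction on each fiber, the second terms sum to at most $d'H(\mathbf a\mid Z)$. The total is at most $d'H(\mathbf a)$.

\emph{The second inequality.} From the $c_a$, choose a basis of their span, of size $r\ge1$. Let $U_j$ be the span of the first $j$ basis vectors. Put $S_0=\{a:c_a=0\}$ and $S_j=\{a:c_a\in U_j\setminus U_{j-1}\}$. These $r+1$ sets are nonempty and partition $[s]$. Points $c_a$ taken from distinct sets are affinely independent, so $J_i$ meets at most $\dim V_i+1$ of the sets. Hence
\[
(|J_i|-1)_+\le\dim V_i+\sum_{j=0}^r(|J_i\cap S_j|-1)_+ .
\]
Sum over $i$, using \eqref{eq:dims} for $U_r$ and induction on each $S_j$. The total is at most $d'r+d'(s-r-1)=d'(s-1)$.\qed
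\end{proof}

We now return to the design \eqref{eq:X} and prove the central lemma. A price $p_j$ records that bucket $j$ is known to accuracy about $\eta^{p_j}$. The prices depend on the unknown set of genuine rows. The algorithm does not need them, because \eqref{eq:update} tries every local choice.

\begin{lemma}\label{lem:auction}
Let $\|b\|\le1$ and $z=Eb$. Suppose that $b$ is $(m,\nu)$-consistent with the rescaled sample, where $m\ge(1+2\eps)d$. Then $\dist(z_j,\Lambda_j)\le\zeta$ for at least $(1-\delta)N$ buckets $j$.
\end{lemma}

\begin{proof}
Start with $m$ rows on which $b$ agrees with a label $y_i$. Remove the rows ignored by the algorithm, of which there are at most $Kd/q\le\eps d/8$. Also remove the rows that touch a bucket with $|z_j|>B$ or have $|(Gb)_i|>B$. Since $\|z\|^2\le N$ and $\|Gb\|^2\le9M$, these number at most $(DN+9M)/B^2\le\eps d/8$. The remaining set $I$ satisfies
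\begin{equation}\label{eq:I}
|I|\ge N+3\eps d/4,\qquad|y_i-(Az)_i|\le\nu(1+B)\le B\eta^{2W}\quad(i\in I).
\end{equation}

Start an auction at $p^0=0$. To obtain $p^{r+1}$ from $p^r$, raise by one the price of each bucket that has price below $W$ and receives a bid from a row in $I$. We claim that every bucket touched by $I$ satisfies
\begin{equation}\label{eq:acc}
\dist(z_j,\Lambda_j^r)\le BT^r\eta^{p_j^r}.
\end{equation}
This holds at $r=0$, and it persists for a bucket whose price is unchanged. Suppose that slot $a$ of row $i\in I$ raises the price of $j$, and put $v=w_{ia}+p_j^r+1\le2W$. The minimum is unique and all quantities are integers, so $w_{ia'}+p^r_{j_{a'}(i)}\ge v$ for every $a'\ne a$. In \eqref{eq:update}, take $y=y_i$ and take each $e_{a'}$ nearest to $z_{j_{a'}(i)}$. By \eqref{eq:I} and induction, the result differs from $z_j$ by at most
\[
\eta^{-w_{ia}}\big(B\eta^{2W}+(T-1)BT^r\eta^v\big)\le BT^{r+1}\eta^{p_j^r+1}.
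\]
This proves \eqref{eq:acc}.

The total increase in prices is at most $WN\le2Wd$. Hence in some round $r<R$ at most $\eps d/(4D)$ prices rise. In that round, at most $\eps d/4$ rows bid on a bucket whose price rises. By Lemma~\ref{lem:graph}(ii), at most $N+\eps d/4$ rows are tied. By \eqref{eq:I}, at least $\eps d/4$ rows of $I$ remain, and each of them bids on a bucket of price $W$.

All weights lie in $[0,W-1]$, so every bucket touched by such a row has positive price. By Lemma~\ref{lem:graph}(i), there are at least $(1-\delta)N$ of these buckets. Prices never fall, so for each of them \eqref{eq:acc} gives $\dist(z_j,\Lambda_j)\le BT^R\eta=\zeta$.\qed
\end{proof}

Most bucket lists thus contain the right value, but there are exponentially many ways to choose from them. The next three lemmas reduce this to a constant number.

\begin{lemma}\label{lem:vertex}
Every vertex has $|\Gamma_u|\le L_2$. Under the hypotheses of Lemma~\ref{lem:auction}, all but at most $\mu h$ vertices on each side have an element $c_u\in\Gamma_u$ with $\|c_u-z_u\|\le\gamma$.
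\end{lemma}

\begin{proof}
Regard the bucket lists at $u$ as a sample of at most $L_1\Delta$ pairs for the design $G_0$. The preimages under $G_0$ of the elements of $\Gamma_u$ are $((1-\mu)\Delta,2\zeta)$-consistent and have pairwise distances greater than $2C_0\zeta$. Also $(1+\mu)k\le(1-2\mu)\Delta$. For any $s\le L_2+1$ of them, \eqref{eq:gen1} gives
\[
(1-\mu)\log\frac{s}{2L_1}\le(1-2\mu)\log s .
\]
Thus $s\le L_2$, which proves the first assertion.

On each side, at most $\delta h/\mu=\mu h/2$ vertices have more than $\mu\Delta$ edges with $\dist(z_j,\Lambda_j)>\zeta$. At most $\mu h/2$ vertices have $\|z_u\|^2>2\Delta/\mu$. At every other vertex, the net point nearest to $z_u$ is kept. By maximality, $\Gamma_u$ has an element within $\zeta+6\sqrt\Delta\,C_0\zeta=\gamma$ of $z_u$.\qed
\end{proof}

Expansion forces the matrix $F$ to have few large singular values, whatever the lists are.

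\begin{lemma}\label{lem:rank}
We have $\|F\|\le L_2$. A subspace $V$ with $\dim V\le\lambda^{-4}$ and $\|F\Pi_{V^\perp}\|\le\tau_0$ can be found deterministically in time $O(h^2\log h)$.
\end{lemma}

\begin{proof}
The row and column sums of $F$ are at most $L_2$, which gives the norm bound. The block of $F$ for the vertices $u,v$ has Frobenius norm at most $L_2P_{uv}$.

Let $Y$ have $r$ orthonormal columns, and split its rows into blocks $Y_v$ indexed by the right vertices. Put $\Theta=P^\top P$. This matrix has nonnegative entries and norm one, and $\Theta\preceq\lambda^2I+\mathbf1\mathbf1^\top/h$. Expanding the square gives
\[
\|FY\|_F^2\le L_2^2\sum_{v,v'}\Theta_{vv'}\|Y_vY_{v'}^\top\|_F .
\]
Let $a_v=\|Y_v\|_F$ and $Z_v=Y_v^\top Y_v/a_v$, with $Z_v=0$ if $a_v=0$. Then $\sum_va_v^2=r$ and $\|Z_v\|_F\le a_v$. Moreover,
\[
a_va_{v'}\ip{Z_v}{Z_{v'}}=\|Y_vY_{v'}^\top\|_F^2,\qquad0\le\ip{Z_v}{Z_{v'}}\le\|Y_vY_{v'}^\top\|_F .
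\]
By Cauchy--Schwarz, $\sum_{v,v'}\|Y_vY_{v'}^\top\|_F\le h\|YY^\top\|_F=h\sqrt r$. Therefore $\sum\Theta_{vv'}\ip{Z_v}{Z_{v'}}\le\lambda^2r+\sqrt r$. Since $\sum\Theta_{vv'}a_va_{v'}\le r$, a second use of Cauchy--Schwarz gives
\begin{equation}\label{eq:rank}
\|FY\|_F^2\le L_2^2\,r\,(\lambda^2+r^{-1/2})^{1/2}.
\end{equation}

Start from $V=0$. Find a unit vector $f\perp V$ with $\|Ff\|\ge\frac12\|F\Pi_{V^\perp}\|$. If $\|Ff\|\ge\tau_0/2$, add $f$ to $V$ and repeat. Otherwise, or if $V^\perp=0$, stop. After $r$ additions, \eqref{eq:rank} gives $2\lambda\le(\lambda^2+r^{-1/2})^{1/2}$, so $r\le\lambda^{-4}$.

To find $f$, run $O(\log h)$ steps of the power method on $\Pi_{V^\perp}F^\top F\Pi_{V^\perp}$ from every coordinate vector, and take the best result. This succeeds because some coordinate of a top unit eigenvector has magnitude at least $(hL_2)^{-1/2}$. Each step costs $O(h)$.\qed
\end{proof}

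Stitching can fail on a small set of buckets. By \eqref{eq:kashin}, the signs on the other buckets still give a direction of progress.

\begin{lemma}\label{lem:refine}
$\textsc{Refine}(\beta_0,\rho)$ returns $O(1)$ vectors in time $O(d^2\log d)$. If $\sigma\le\nu\rho$, then every $(m,\sigma)$-consistent $\beta$ with $\|\beta-\beta_0\|\le\rho$ is within $\omega\rho$ of one of them.
\end{lemma}

\begin{proof}
The local lists cost $O(d)$, products with $X$ and $E^\top$ cost $O(d^2)$, and the net in $V$ has constant size. With Lemma~\ref{lem:rank}, this proves the first assertion.

The vector $b=(\beta-\beta_0)/\rho$ satisfies the hypotheses of Lemma~\ref{lem:auction}. If $\|b\|\le1/2$, then $\beta_0$ itself suffices, so assume $\|b\|>1/2$. Call a vertex \emph{good} if it has an element $c_u$ as in Lemma~\ref{lem:vertex}, and fix one. Let $f$ be the indicator of the pairs $(v,c_v)$ with $v$ good and on the right. At least $(1-2\mu)N$ edges have two good endpoints. Summing over good left vertices, we get
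\[
\sum_u(Ff)_{(u,c_u)}\ge(1-2\mu)h .
\]
Since $\|f\|\le\sqrt h$, the net point $f'$ nearest to $\Pi_Vf$ has $\|Ff-Ff'\|\le2\tau_0\sqrt h=\mu\sqrt h/2$. Exchanging $f$ and $f'$ therefore changes any sum with one term per left vertex by at most $\mu h/2$. The vector $\hat z$ built from $f'$ thus satisfies
\[
\sum_u(Ff)_{(u,\hat z_u)}\ge(1-3\mu)h .
\]
By the definition of $F$, it follows that $|\hat z_j-z_j|\le3\gamma$ for at least $(1-3\mu)N$ buckets.

On these buckets, $\sgn(\hat z_j)z_j\ge|z_j|-6\gamma$. On the others, $\sum|z_j|\le\sqrt{3\mu}\,N$ by Cauchy--Schwarz. Put $g=E^\top\sgn(\hat z)/N$. Then $\|g\|\le1$, and \eqref{eq:kashin} gives
\[
\ip gb\ge\chi\|b\|-6\gamma-2\sqrt{3\mu}\ge\frac\chi2-\frac\chi8-\frac\chi8=\frac\chi4 .
\]
Hence $\|b-\frac\chi4g\|^2\le1-\chi^2/16=\omega^2$.\qed
\end{proof}

We can now prove the guarantee and the running time.

\begin{proof}[of Theorem~\ref{thm:design}]
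\emph{Accuracy.} We show that, each time the loop condition is tested, every $(m,\sigma)$-consistent $\beta$ is within $\rho$ of $\cL$. Take $m$ pairs on distinct rows with which $\beta$ agrees. Both $0$ and $\beta$ are $(m,y_{\max}+\sigma)$-consistent with these $m$ pairs. If $\|\beta\|>C_1(y_{\max}+\sigma)$, then \eqref{eq:gen2} gives $m\le(1+\theta)d$, which is false. So the invariant holds initially.

During a pass, Lemma~\ref{lem:refine} produces a candidate $\beta'$ within $\rho'=\omega^Q\rho$ of $\beta$, and $\rho'\ge\sigma$. By \eqref{eq:good}, at most $\theta d$ rows have $|\ip{x_i}{\beta'-\beta}|>\kappa\sqrt{K/\theta}\,\rho'$. So $\beta'$ is not deleted. The maximal separated subset then has an element within $(1+C_1C_2)\rho'\le\rho/2$ of $\beta$. On termination, $\rho<\sigma/(\nu\omega^Q)$.

\emph{List size.} Take $s$ elements of the list at the end of a pass, with $2\le s\le L_0$. Genericity applies to them with agreement count $m-\theta d$. For $0<u\le n$, the derivative of $u\log(us/n)$ is at most $1+\log s\le3\log s$. So \eqref{eq:gen1} gives
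\[
m\log(ms/n)\le(1+4\theta)d\log s=d_+\log s .
\]
Hence $s\le(n/m)^{m/(m-d_+)}\le K^{3/\eps}<L_0$. The list therefore has fewer than $L_0$ elements, and we may take $s=|\cL|$. If no row occurs twice, \eqref{eq:gen2} gives
\[
ms-n\le(1+\theta)d(s-1)+\theta ds\le d_+(s-1),
\]
which is the second bound in \eqref{eq:sizes}. Both bounds are trivial when $|\cL|\le1$.

\emph{Runtime.} There are $O(\log(2+y_{\max}/\sigma))$ passes. Each starts from $O(1)$ vectors, and so makes $O(1)$ calls to \textsc{Refine} and $O(1)$ consistency tests.

\emph{Normalization.} Almost surely $X$ has rank $d$. Write $X=\tilde XU$ with $\tilde X^\top\tilde X=MI_d$, so that $\|U\|\le\kappa$. To decode for $\tilde X$, run Algorithm~\ref{alg} for $X$ and multiply the output by $U$. The error grows by a factor of at most $\kappa$.\qed
\end{proof}

For the sample complexity, we draw the covariates from the rows of the design. An outlier that leaves this set is recognized at once. Any other outlier just adds a label to some row.

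\begin{proof}[of Theorem~\ref{thm:iid}]
Put $u=(1-\eps)(1+t)$. Choose $\eps$ so small that $u\ge1+2\eps$ and
\begin{equation}\label{eq:eps}
\big((1-\eps)\alpha\big)^{-u/(u-1-\eps)}<\lfloor\alpha^{-1-1/t}\rfloor+1 .
\end{equation}
This is possible because the left side tends to $\alpha^{-1-1/t}$. Take $K=\lceil4(2+t)/(\alpha\eps)\rceil$ and $M=Kd$, so that $n\le\eps M/4$. Fix a design from Theorem~\ref{thm:design} whose $2M$ signed rows $\pm x_i$ are distinct, as is almost surely the case. Let $\mathcal D_x$ be uniform on them. It has mean zero and identity covariance.

Convert each example $(\pm x_i,y)$ into the pair $(i,\pm y)$, and every other example into $(1,0)$. Binary search in the sorted rows does this in time $O(nd\log d)$.

Consider $m_0=\lceil\alpha n\rceil$ inliers. Call one \emph{lost} if another of them has the same row, or if its noise exceeds $\sigma'=2\sigma/\sqrt\eps$ in magnitude. Each is lost with probability at most $\eps/2$. Changing one inlier changes the number lost by at most $3$. By McDiarmid's inequality, at most $\eps m_0$ are lost, except with probability $e^{-\eps^2m_0/18}$.

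On this event $\beta^\star$ is $(m,\sigma')$-consistent with $m=\lceil(1-\eps)m_0\rceil\ge ud$, whatever the outliers are. Apply Theorem~\ref{thm:design}. The first bound in \eqref{eq:sizes} is at most the left side of \eqref{eq:eps}, and the list size is an integer.\qed
\end{proof}

Finally, we compare \eqref{eq:sizes} with what any design can achieve. The two constructions below are the usual ones for linear codes \cite{ShT,LS}.

\begin{proposition}\label{prop:lower}
Let $X\in\R^{M\times d}$ be arbitrary, and let $d\le m\le M$ be an integer.
\begin{enumerate}
\item[(i)] Some sample with one label per row has at least $\lfloor\frac{M-d+1}{m-d+1}\rfloor$ distinct $(m,0)$-consistent vectors.
\item[(ii)] For every integer $\ell\ge1$, some sample of at most $\ell m$ pairs has at least $\ell^{\lfloor m/(m-d+1)\rfloor}$ of them.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), choose $v\ne0$ orthogonal to the first $d-1$ rows, and label these rows $0$. Among the other rows, form as many disjoint groups of size $m-d+1$ as possible. Label group $a$ according to the vector $av$, and label leftover rows arbitrarily. Each of these vectors $av$ agrees with at least $m$ labels.

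For (ii), use only the first $m$ rows. If they do not span $\R^d$, the zero labels have infinitely many consistent vectors. Otherwise, take $r=\lfloor m/(m-d+1)\rfloor$ disjoint groups of size $m-d+1$. Choose $v_a\ne0$ orthogonal to the $d-1$ rows outside group $a$. The images of the $v_a$ on the $m$ rows have disjoint nonempty supports, so the $v_a$ are independent. Give row $i$ in group $a$ the labels $c\ip{x_i}{v_a}$ for $c\in[\ell]$, and give ungrouped rows the label $0$. All $\ell^r$ vectors $\sum_ac_av_a$ with $c_a\in[\ell]$ are consistent.\qed
\end{proof}

Scaling the labels moves these vectors arbitrarily far apart, so each needs its own list element. Up to rounding and the replacement of $d-1$ by $(1+\eps)d$, the second bound in \eqref{eq:sizes} is therefore optimal. The first is optimal in the same sense, with the rounding applied to its base and its exponent.

\section{Conclusion}\label{sec:concl}

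When the covariates can be designed, list-decodable regression has no computational barrier above $d/\alpha$ samples, for any fixed $\alpha$. Random scales on a sparse graph let the genuine equations distribute themselves among the unknowns, and a spectral expander combines the resulting local lists. The decoder tolerates dense noise, adaptive outliers and a majority of errors, and it runs in near input-sparsity time.

The constants make this an asymptotic result, and we report no experiments. It remains open whether the error and running time can be made polynomial in $1/\alpha$ with $\tilde O(d/\alpha)$ samples. It is also open whether any isotropic distribution with a dimension-free sub-Gaussian constant admits the guarantee of Theorem~\ref{thm:iid}.

\end{document}
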